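# Optimal Scale-per-Request Auto-Scaling in Large Systems: The Role of the Expiration Timer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scale-per-request auto-scaling, a job that finds no idle server starts at least one new server, and an idle server is turned off when its timer expires. Anselmi, Gaujal and Rebuffi asked how many extra servers such a job should start, and proposed to learn this number online. We optimize the scale-up rule and the timer law jointly, as the offered load $\lambda$ grows. We assume Poisson arrivals at a constant rate, exponential service times, a central queue and uniformly random routing to idle servers. Cold starts cannot be aborted, and their durations lie between two positive constants.

The overhead, that is, the cost beyond that of the busy servers, is governed by the timer law $F$. Suppose that $F(t)\sim at^b$ near zero. Then under every scale-up rule the overhead is $\lambda^{(3-b)/2+o(1)}$ for $1\le b\le2$. For $b>2$ it is asymptotically the cost of $\frac{(b-1)^{3/2}}{b-2}\sqrt{\lambda\log\lambda}$ idle servers. A fixed timeout leaves asymptotically $\kappa\lambda^{2/3}$ idle servers, where $\kappa$ solves a variational problem and again does not depend on the rule.

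The exponent $b=4$ is optimal. No load-independent timer law with a bounded density near zero has a smaller limit superior of the normalized overhead, whatever the scale-up rule. A controller that knows all the parameters gains at most a constant factor, provided that it starts a server for each job that finds none idle. In this setting, a four-stage Erlang timer is therefore an asymptotically optimal load-independent timer, and it needs neither extra servers nor learning.

## I. Introduction

### A. Scale-per-Request Auto-scaling

A serverless platform must keep enough servers warm to avoid cold starts, without paying for many idle ones. The scale-per-request pattern [1], [2] does this with two local rules. The *scale-up* rule acts at the arrival of an *unfortunate* job, which is the name given in [1] to a job that finds no idle server. The *scale-down* rule turns off a server that stays idle until its expiration timer rings. Neither rule requires knowledge of the demand.

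### B. Addressed Problem

Anselmi, Gaujal and Rebuffi [1] ask whether an unfortunate job should also start a reserve of $\theta$ extra servers. They take the scale-down rule as given, model the timers as exponential, and tune $\theta$ by a Kiefer–Wolfowitz scheme. Their simulations with 50 servers show gains of 5–8%.

Their aim is the best compromise between delay and energy when the demand is unknown. This raises three questions. How small can the cost of such a system be? Which design attains it? Does that design have to be learned? We answer them for large systems under constant demand.

### C. Existing Approaches

Exact analyses of server farms with setup times rely on exponential durations [3]. The fluid limits of [4], [5] also use exponential timers. They identify policies whose waste is $o(\lambda)$, which does not separate the orders of magnitude found here. Williams, Wang and Harchol-Balter [6] show that deterministic setups behave very differently from exponential ones. In their model, idle servers turn off at once and setups can be cancelled.

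The closest work on timers is that of Gandhi et al. [7], [8]. They combine fixed timeouts with routing that packs jobs onto few servers, since spreading the jobs keeps resetting the timers. A margin of order $\sqrt{\lambda\log\lambda}$ already appears in [7] for such routing. Mahmoudi and Khazaei [2] give a numerical model with fixed timeouts and priority routing.

The length of the timeout is optimized in [9], [10], and Erlang timers are analyzed for a single server in [11]. Randomized timeouts are classical in competitive analysis [12]. We know of no earlier result that determines how the cost of a large system with random routing depends on the timer law, or that optimizes over this law.

### D. Novelty of our Approach: Timers with Memory

With general timers, the state must record the age of every idle server. Under a scale-up rule that learns, even this enlarged state is not Markov. We therefore do not use balance equations. We attach to each idle period an independent threshold, which essentially decides whether the period expires. Level-crossing identities then give the time spent at each pool size, uniformly over scale-up rules.

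### E. Summary of our Contribution

Under the assumptions of Section II, the following estimates hold for every scale-up rule. Here $w_1$ is the cost rate of an idle server.

| Timer law | Overhead | Fraction of unfortunate jobs |
|---|---|---|
| $F(t)\sim at$ (e.g., exponential) | $\lambda^{1-o(1)}$ | not determined here |
| $F(t)\sim at^b$, $1<b\le2$ | $\lambda^{(3-b)/2+o(1)}$ | $\lambda^{-(b-1)/2+o(1)}$ |
| $F(t)\sim at^b$, $b>2$ | $\sim w_1\frac{(b-1)^{3/2}}{b-2}\sqrt{\lambda\log\lambda}$ | $\lambda^{-(b-1)/2+o(1)}$ |
| Fixed timeout | $\sim w_1\kappa\lambda^{2/3}$ | $e^{-(\kappa^2/2+o(1))\lambda^{1/3}}$ |

These are Theorems 1 and 2. The timer law changes the overhead by powers of $\lambda$. The reserve cannot change the exponent, and in the last two rows it cannot change the leading constant. Theorem 3 shows that the constant $3\sqrt3/2$, reached at $b=4$, is optimal among all admissible load-independent timer laws, including irregular ones.

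### F. Organization

Section II defines the model. Section III states the results, and Section IV discusses their consequences and limits. The proofs are in the Appendix.

## II. Framework

### A. System Description and Scale-up Rules

We use the architecture of [1]. Each of $N$ servers is *cold*, *initializing* or *warm*, and a warm server is *idle* or *busy*. Let $X$, $W$ and $S$ be the numbers of jobs, warm servers and initializing servers. The numbers of idle servers, busy servers and waiting jobs are
$$I=(W-X)^+,\qquad B=\min(X,W),\qquad Q=(X-W)^+ .$$

A job that finds $I>0$ takes an idle server chosen uniformly at random. Any other job is *unfortunate*. It is rejected if $X=N$, and otherwise it joins a central queue. As in the transition rates of [1], a waiting job takes the first server that becomes available, and initializations are never aborted.

Whenever a server becomes idle, it draws a fresh timer. If the timer rings before the server is picked, the server *expires* and becomes cold. The system starts empty and cold.

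**Definition 1.** A *scale-up rule* starts at least one cold server at each unfortunate arrival, if a cold server exists, and starts none at other times. The number started may depend on all parameters, on the whole past and on independent randomization.

This covers the reserve rules of [1] for every $\theta$, and every method of tuning $\theta$ along a single run. It ensures that $W+S\ge X$, that is, $Q\le S$.

### B. Stochastic Model

Service times are exponential with mean one. Arrivals are Poisson with rate $\lambda=\rho N$, where $\rho\in(0,1)$ is fixed. All primitive random variables are independent.

**Assumption 1** (Cold starts). Initialization times are i.i.d. with values in $[d,D]$, for fixed $0<d\le D<\infty$.

**Assumption 2** (Timers). Timers are i.i.d. with a distribution function $F$ on $(0,\infty)$ that does not depend on $N$. Near zero, $F$ has a bounded density, which may vanish.

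Both assumptions are in force throughout. Assumption 1 reflects the nearly deterministic setups seen in practice [6], and it excludes the exponential initialization times of [1]. Assumption 2 allows exponential, Erlang, uniform and deterministic timers. Its independence of $N$ expresses that the timer is chosen without knowing the load.

### C. Optimization Problem

For a bounded process $U$, let $\langle U\rangle$ be the limit of $\frac1t\int_0^t\mathbb E\,U(s)\,ds$ as $t\to\infty$. For events $A_t$ indexed by time, put $\bar{\mathbb P}(A)=\langle\mathbf 1_{A_t}\rangle$. The *rate* of a class of instants is the limit of their expected number in $[0,t]$, divided by $t$. All these limits are taken along one arbitrary ultrafilter. Our results thus hold for both lower and upper limits, and no ergodicity is needed.

Given fixed positive weights, the cost in [1] is $w_2\langle B\rangle+\mathcal C$, where
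$$\mathcal C=w_1\langle I\rangle+w_3\langle S\rangle+w_4\langle Q\rangle+w_{\rm rej}\,\bar{\mathbb P}(X=N).$$
Every scale-up rule has $\langle B\rangle=\lambda-o(1)$; see (4) below. The quantity to minimize is therefore the *overhead* $\mathcal C$. We also study $p=\bar{\mathbb P}(I=0)$, the fraction of unfortunate jobs.

Asymptotic statements refer to $N\to\infty$, with an arbitrary scale-up rule for each $N$.

## III. Asymptotics of the Overhead

### A. Description of the Mechanism

The following heuristic explains the results and is not used in the proofs. An idle server is picked at rate $\lambda/I$. If $F(t)\sim at^b$, it expires with probability of order $(I/\lambda)^b$. The idle pool thus drains slowly, and the time it spends at size $I$ is proportional to $I^{-b}$.

For $b>1$, draining to a size near $\sqrt\lambda$ takes about $\lambda^{(b-1)/2}$ time units. Over this horizon, the largest fluctuation of the number of jobs is $\sqrt{(b-1)\lambda\log\lambda}$, so the pool runs out at that size. No new server can be ready for the next $d$ time units. Meanwhile $\lambda^{1-o(1)}$ jobs are unfortunate, and each starts a server. The pool is thus refilled far above its usual size, with or without a reserve.

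A small $b$ makes these refills frequent. A large $b$ raises the size at which they occur. The value $b=4$ balances the two effects.

### B. Main Results

**Theorem 1** (Timers with a power-law onset). *Suppose that $F(t)\sim at^b$ as $t\downarrow0$, with $a>0$ and $b\ge1$. Under any scale-up rules:*

1. *If $1\le b\le2$, then $\mathcal C=\lambda^{(3-b)/2+o(1)}$.*
2. *If $b>2$, then $\mathcal C\sim w_1\dfrac{(b-1)^{3/2}}{b-2}\sqrt{\lambda\log\lambda}$.*
3. *If $b>1$, then $p=\lambda^{-(b-1)/2+o(1)}$ and, for every $x\ge1$,*
$$\bar{\mathbb P}\Big(I>x\sqrt{(b-1)\lambda\log\lambda}\Big)\to x^{-(b-1)}.$$

To treat fixed timeouts, define for absolutely continuous $f$
$$J_T(f)=\tfrac14\big(f(0)^2+f(T)^2\big)+\tfrac14\int_0^T(f'^2+f^2)\,dt,$$
and put $J_T(f)=\infty$ otherwise. For $x>0$ let
$$\Lambda(x)=\inf_f\Big\{J_T(f)+\int_0^T\frac{dt}{x+|f(t)|}\Big\}.$$
The function $\Lambda$ is positive, continuous and non-increasing. Let $\kappa$ be the unique solution of $\Lambda(\kappa)=\kappa^2/2$.

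**Theorem 2** (Fixed timeouts). *Suppose that every timer equals a constant $T>0$. Under any scale-up rules, $I/\lambda^{2/3}\to\kappa$ in $\bar{\mathbb P}$-probability, and*
$$\mathcal C\sim w_1\kappa\lambda^{2/3},\qquad p=\exp\big(-(\kappa^2/2+o(1))\lambda^{1/3}\big).$$
*Moreover, $1.19\,T^{1/3}\le\kappa\le1.26\,T^{1/3}$.*

The last result also concerns a wider class of policies. A *controller* is any non-anticipating policy that starts cold servers, turns off idle servers and chooses among idle servers. It may act at any time and know all parameters. Its only obligation is to start a cold server, if one exists, at each unfortunate arrival.

**Theorem 3** (Optimality).

1. *For every $F$ satisfying Assumption 2 and any scale-up rules,*
$$\limsup_{N\to\infty}\frac{\mathcal C}{\sqrt{\lambda\log\lambda}}\ge\frac{3\sqrt3}{2}\,w_1 .$$
2. *There is $c>0$ such that, for large $N$, every controller has $\mathcal C\ge c\sqrt{\lambda\log\lambda}$.*

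## IV. Application to Auto-scaling

### A. An Optimal Design without Learning

**Algorithm 1.** Fix any $\gamma>0$.

1. At an unfortunate arrival, start one cold server, if there is one.
2. When a server becomes idle, set its timer to the sum of four independent exponential variables of rate $\gamma$.

Here $F(t)\sim(\gamma t)^4/24$. Theorem 1 gives
$$\mathcal C\sim\tfrac{3\sqrt3}{2}\,w_1\sqrt{\lambda\log\lambda},\qquad p=\lambda^{-3/2+o(1)} .$$
Algorithm 1 thus attains the first bound of Theorem 3, and the second up to a constant factor. It uses neither the load, nor the cold-start law, nor the cost weights.

### B. Comparing with a Learned Reserve

With exponential timers, no reserve brings the overhead below $\lambda^{1-o(1)}$. With a fixed timeout, or with $b>2$, the relative gain of the best reserve over $\theta=0$ tends to zero.

In the latter cases the reserve is also slow to learn, because it acts only at unfortunate arrivals. By Lemma 7, a window of length $L\ge1$ contains such an arrival with long-run probability at most $L\lambda^{-(b-1)/2+o(1)}$. For a fixed timeout, Theorem 2 gives the bound $L\exp(-(\kappa^2/2-o(1))\lambda^{1/3})$. When these bounds are small, an experiment of length $L$ on the running system typically never uses the value of $\theta$ that it is testing.

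### C. Scope

The results are asymptotic, and convergence may be slow because some scales are separated only by $\sqrt{\log\lambda}$. We have not evaluated them numerically. They do not contradict the gains found in [1] for 50 servers and exponential initialization times.

The long-run averages involve long cycles, of mean length $\lambda^{3/2+o(1)}$ for Algorithm 1. We make no claim about demand that varies on shorter time scales.

The timer results depend on uniformly random routing. The lower bounds depend on the obligation to start a server for each unfortunate job. We do not cover systems that abort initializations, or that keep each job tied to the server it started.

## Appendix: Proofs of the Main Results

We call $V=W-\lambda$ the *surplus*. The *level* of an expiration is the value of $V$ just before it. Simultaneous transitions are carried out one at a time, and statements about a time interval include the intermediate states. Put
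$$\ell=\log^2\lambda,\qquad z_1=\ell\sqrt\lambda,\qquad q=\bar{\mathbb P}(\text{an unfortunate job arrives in }[t,t+1]).$$

Constants $c,C>0$ may change from line to line. They never depend on $N$ or on the rule. Levels such as $z$ may depend on $N$.

We write $\mathrm{negl}$ for a quantity that is $O(\lambda^{-K})$ for every $K$. A statement holds *typically* if it fails with $\bar{\mathbb P}$-probability $\mathrm{negl}$. An event is *unlikely* if its $\bar{\mathbb P}$-probability is at most $\lambda^{-c}$. The number of transitions in a unit interval has second moment $O(\lambda^2)$. By Cauchy–Schwarz, the transitions in atypical unit intervals have rate $\mathrm{negl}$.

Unfortunate jobs have rate $\lambda p$, so
$$q/\lambda\le p\le 2q+e^{-c\lambda}.\tag{1}$$
We also use *level crossing*: for each $k$, the expirations taking $W$ from $k+1$ to $k$ have the same rate as the initializations taking it from $k$ to $k+1$.

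### A. The Number of Jobs

Let $P_1,\dots,P_N$ be unit-rate Poisson clocks. A ring of $P_i$ completes a job if $i\le B$. Let $\xi$ be the Erlang loss system with $N$ servers, started empty and driven by the same arrivals and clocks. Thus a ring of $P_i$ decreases $\xi$ if $i\le\xi$. Under $\bar{\mathbb P}$, the process $\xi$ is stationary.

**Lemma 1.**

(a) *Always $X\ge\xi$. While $B\ge\xi$, the difference $X-\xi$ does not increase, and it decreases at rate at least $B-\xi$. In particular, given the past at time $t$, the event that $Q=0$ on $[t,t+s]$ and $X(t+s)\ne\xi(t+s)$ has probability at most $Ne^{-s}$.*

(b) *Given the past at time $t$, the joint law of $\xi$ and the arrivals after $t+s$ is within $Ne^{-s}$ of the stationary law in total variation.*

(c) *Let $\sqrt\lambda\ll z\ll\lambda$ and fix $\tau$. In stationarity, $(\xi-\lambda)/z$ satisfies the large deviation principle on $[0,\tau]$ with speed $z^2/\lambda$ and good rate function*
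$$\tfrac12f(0)^2+\tfrac14\int_0^\tau(f'+f)^2\,dt=J_\tau(f).$$
*From a deterministic initial state $\lambda+(f(0)+o(1))z$, the same holds without the first term.*

*Proof.* If $X=\xi$, a ring that decreases $X$ also decreases $\xi$. Arrivals neither increase $X-\xi$ nor make it negative. If $B\ge\xi$, the rings with $i\le\xi$ decrease both processes, and those with $\xi<i\le B$ decrease only $X$. This proves (a). The same coupling of two loss systems proves (b).

Part (c) is standard. For a unit Poisson process $P$, the process $(P(\lambda t)-\lambda t)/z$ satisfies the large deviation principle with speed $z^2/\lambda$ and rate $\frac12\int f'^2$ [13], [14]. Outside an event of probability $e^{-c\lambda}$ no job is lost, and $f=(\xi-\lambda)/z$ solves $f(t)=f(0)-\int_0^tf+M(t)$. Since $\lambda^{-1}\int_0^t\xi\to t$ superexponentially, $M$ is exponentially equivalent to the difference of two independent processes of the above form. The variable $\xi(0)$ is truncated Poisson. The contraction principle [15] concludes. ∎

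Using $f'^2+f^2\ge2|ff'|$ on both sides of a point gives $J_\tau(f)\ge\frac12\sup f^2$. Hence, in stationarity and for $\sqrt\lambda\ll z\ll\lambda$,
$$\mathbb P(\xi(0)>\lambda+z)\quad\text{and}\quad\mathbb P\Big(\sup_{[0,\tau]}|\xi-\lambda|\ge z\Big)\quad\text{are both}\quad e^{-(1+o(1))z^2/(2\lambda)}.\tag{2}$$

**Lemma 2.** *Typically, on $[t,t+1]$, we have $|X-\lambda|\le z_1$ and $|B-\lambda|\le z_1$, and $X$ oscillates by at most $\lambda^{1/3}$ on every subinterval of length $\lambda^{-0.4}$.*

*Proof.* First,
$$B(t)\ge\min_{[t-D,t]}X.\tag{3}$$
Indeed, $W\ge X$ just after the last expiration in $(t-D,t]$, and $W$ does not decrease afterwards. If there is no such expiration, then $W(t)\ge(W+S)(t-D)\ge X(t-D)$.

Let $x=\sqrt\lambda\log\lambda$. By (2) and (3), typically $X\ge B\ge\lambda-x$ on $[t-N,t+1]$. Consider three Poisson processes: the arrivals, $\sum_{i\le\lambda-x}P_i$ and $\sum_{i\le\lambda+x}P_i$. By Bernstein's inequality and a union bound, typically each deviates from its mean by at most $x\sqrt{1+v}$ on every subinterval of length $v$ of this window.

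Suppose that $X(t')>\lambda+x$ for some $t'\in[t,t+1]$. Let $s$ be the start of this excursion above $\lambda+x$, or $t'-N$ if that is later, and put $v=t'-s$. By (3), $B\ge\lambda+x$ on $[s+D,t']$. Therefore
$$X(t')-X(s)\le 2xD-(x-1)v+3x\sqrt{1+v}\le x(C-v/2).$$
This is impossible for $v=N$. So $X(s)\le\lambda+x+1$, and $X(t')\le\lambda+Cx\le\lambda+z_1$.

The oscillation bound now follows from $|B-\lambda|\le z_1$ and Poisson concentration. ∎

In particular, typically $V\ge-z_1$. Also $\bar{\mathbb P}(X=N)=\mathrm{negl}$, and conservation of jobs gives
$$\langle B\rangle=\lambda\,\bar{\mathbb P}(X<N)=\lambda-\mathrm{negl},\qquad\langle I\rangle=\langle V\rangle+\mathrm{negl}.\tag{4}$$

**Lemma 3.** *For all $z$ and $s>0$,*
$$\bar{\mathbb P}(V\le z)\,\big[\bar{\mathbb P}(\xi>\lambda+z)-Ne^{-s}\big]\le(s+D+1)\,q.\tag{5}$$
*Suppose that $q\le\lambda^{-c_0+o(1)}$ with $c_0>0$. Fix $0<x<\sqrt{2c_0}$ and $\varepsilon>0$. Then the events $\{V\le x\sqrt{\lambda\log\lambda}\}$ and $\{|X-\lambda|>\varepsilon\sqrt{\lambda\log\lambda}\}$ are unlikely, and $\langle V^-\rangle=o(\sqrt\lambda)$.*

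*Proof.* If no unfortunate job arrives in $[t-D,t+s]$, then $S=Q=0$ on $[t,t+s]$. In that case $\xi(t+s)\le X(t+s)\le W(t)$. Lemma 1(b) gives (5), and Lemma 1(a) gives $\bar{\mathbb P}(X\ne\xi)\le C\ell q+\mathrm{negl}$. The remaining claims follow from (2), from (5) with $s=\ell$, and from the typical bound $V\ge-z_1$. ∎

### B. Idle Periods

An idle period is *born* when a server becomes idle. It is picked with intensity $\lambda/I$. We may therefore construct the system as follows, without changing its law.

Each ring of a service clock and each completed initialization carries independent marks $T_j\sim F$ and $E_j\sim\mathrm{Exp}(1)$. Suppose that it gives birth to an idle period. A job arrives and picks this period when the integral of $\lambda/I$ since its birth reaches $E_j$, unless the time $T_j$ elapses first. A separate clock supplies the arrivals while $I=0$.

Define
$$R_j=\frac{\lambda T_j}{E_j},\qquad\phi(u)=\mathbb E\,e^{-T_j/u},\qquad g(z)=\lambda\,\phi(z/\lambda).$$
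The threshold $R_j$ is independent of the history before the birth, and $\mathbb P(R_j<z)=g(z)/\lambda$. The function $g$ is increasing, and $g(z)\le Cz$ by Assumption 2. The construction has three immediate properties.

- **(M1)** If a period expires and $I\le z$ throughout it, then $R_j\le z$.
- **(M2)** If $R_j<z$ and $I\ge z$ throughout the period, then it expires.
- **(M3)** A period cannot cover an interval longer than $E_jz/\lambda$ on which $I\le z$.

By (M3) with $z=N$ and a union bound over birth times, typically every period that meets $[t-1,t+1]$ has $E_j\le\ell$.

Many timers may ring at the same moment. The next lemma shows that this cannot empty the pool.

**Lemma 4.** *For each fixed $\tau$ there is $\delta>0$ with the following property. If $\sqrt\lambda\ll z\ll\lambda$, then*
$$\bar{\mathbb P}\big(V(s)\ge z\text{ and }V(s')\le\delta z\text{ for some }t\le s\le s'\le t+\tau\big)\le e^{-cz^2/\lambda}.$$

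*Proof.* Put $\delta_0=1/400$. Choose $h\in(0,1)$ so small that $F(2h)\le1/2$ and the hazard rate of $F$ on $[0,2h]$ is bounded by a number $\bar h$ with $8\bar hh\le\delta_0$. It suffices to exclude $V(s)\ge z$ and $V(s')\le\delta_0z$ with $s'\le s+h$, and then to iterate $\lceil\tau/h\rceil$ times.

Outside an event of probability $e^{-cz^2/\lambda}$, the following hold on $[t-1,t+\tau]$.

1. $\xi\ge\lambda-\delta_0z$.
2. Every interval of length $z/\lambda$ contains at least $4\delta_0z$ rings of clocks $P_i$, $i\le\lambda/2$, with $E_j>2$ and $T_j>h$.
3. Every interval of length $h$ contains at most $\delta_0z$ expirations that occur at age at most $2h$ and while $I\le2z$.

The first statement follows from (2). The other two are Poisson tail bounds on $O(\lambda)$ grid intervals. The rings in the second have rate at least $\lambda/30$. In the filtration of the observed history, the expirations in the third have intensity at most $2\bar hz$.

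Let $s_0$ be the last moment before $s'$ at which $V$ passes below $z$. Then $V(s_0)\ge z-1$, and $I\le(1+\delta_0)z$ on $[s_0,s']$. Let $O$ be the number of idle periods of age greater than $h$ at $s_0$. We claim that $O\le(1-3\delta_0)z$.

We may assume that $O\ge z/2$. Then $I\ge z/2$ and $B=X\ge\lambda/2$ on $[s_0-h,s_0]$. Each ring from statement 2 in $[s_0-z/\lambda,s_0]$ therefore gives birth to a period that is still alive at $s_0$. These periods are not counted in $O$. So $O\le(1+\delta_0)z-4\delta_0z$, as claimed.

Every other period that expires in $[s_0,s']$ has age at most $2h$. Hence $V(s')\ge z-1-O-\delta_0z>\delta_0z$. ∎

**Lemma 5.** *Let $\sqrt\lambda\ll z\le\lambda/\ell^2$. Outside an event of $\bar{\mathbb P}$-probability $e^{-cz^2/\lambda}+\mathrm{negl}$, at most $Cg(Cz)+\ell$ periods expire in $[t,t+1]$ at level at most $z$, and each lasts at most $Cz\ell/\lambda$. If $z\ge z_1$, the expirations at level at most $z$ have rate at most $Cg(Cz)+\mathrm{negl}$.*

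*Proof.* By Lemma 4 and (2), outside such an event $I\le Cz$ during the unit of time before each of these expirations. By (M3), the period lasts at most $Cz\ell/\lambda<1$. By (M1), it has $R_j\le Cz$. The number of births in $[t-1,t+1]$ is at most $C\lambda$, both in expectation and with probability $1-e^{-c\lambda}$. Each birth has $R_j\le Cz$ independently, with probability $g(Cz)/\lambda$. A Chernoff bound gives the count, and taking expectations gives the rate. ∎

### C. Bursts

Take the union of the intervals $[\sigma,\sigma+D]$ over all unfortunate arrival times $\sigma$. Its components are *bursts*, and the gaps between them are *quiet phases*. In a quiet phase $S=Q=0$ and $V$ does not increase. Let $r$ be the rate of bursts. Then
$$r\le Cq,\qquad\bar{\mathbb P}(\text{burst})\le Cq,\qquad\langle Q\rangle\le\langle S\rangle\le CNq.\tag{6}$$

For a general timer law, define
$$b=\liminf_{u\downarrow0}\frac{\log\phi(u)}{\log u}\in[1,\infty].$$
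This agrees with Theorem 1, because $F(t)\sim at^b$ implies $\phi(u)\sim a\Gamma(b+1)u^b$. For finite $b$,
$$g(z)\le\lambda^{1+o(1)}(z/\lambda)^b\qquad(1\le z\le N).\tag{7}$$
If $b=\infty$, this holds with any finite exponent. For $1<b<\infty$ we put $y=\sqrt{(b-1)\lambda\log\lambda}$.

**Lemma 6.** *Fix $\eta\in(0,1/20)$, and put $u=\lambda^{-\eta}$ and $m=\lceil\lambda^{1/2-\eta}\rceil$. Let $\sigma$ be a stopping time at which an unfortunate job arrives and $X(\sigma)\le\lambda+z_1$. With conditional probability $1-o(1)$, uniformly in the past, the interval $(\sigma,\sigma+u]$ contains more than $m$ completed initializations or at least $\lambda^{1-2\eta}$ unfortunate arrivals.*

*Proof.* Let $Z(s)$ be the number of arrivals in $(\sigma,\sigma+s]$, minus the number of rings there of the clocks $P_i$ with $i\le\lambda+z_1+m$. With probability $1-o(1)$ at most $2\lambda u$ jobs arrive by time $\sigma+u$, so none is rejected.

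Suppose that at most $m$ initializations complete. Then $W\le X(\sigma)+m\le\lambda+z_1+m$, and so $X(\sigma+s)\ge X(\sigma)+Z(s)$. Every job that arrives while $Z\ge m$ is therefore unfortunate.

Both $m$ and the total drift of $Z$ are $o(\sqrt{\lambda u})$. By Donsker's theorem, $Z(u\,\cdot)/\sqrt{2\lambda u}$ converges to a Brownian motion, which is almost surely positive on some subinterval of $[0,1]$. So for each $\varepsilon>0$ there is $\delta>0$ such that, for large $N$ and with probability at least $1-\varepsilon$, we have $Z\ge m$ on an interval of length $\delta u$. With probability $1-o(1)$, every such interval contains at least $\delta\lambda u/2\ge\lambda^{1-2\eta}$ arrivals. ∎

**Lemma 7.**

(a) *$q\le\lambda^{-(b-1)/2+o(1)}$. If $b=\infty$, then $q=\mathrm{negl}$.*

(b) *$p\ge\lambda^{-o(1)}r-\mathrm{negl}$ and $\langle S\rangle\ge\lambda^{1-o(1)}r-\mathrm{negl}$.*

(c) *Let $1<b<\infty$ and fix $x>1$. The quiet phases that start with $V>z_1$ and reach $V\le xy$ have rate at least $(1-o(1))r-\lambda^{-x^2(b-1)/2+o(1)}$.*

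*Proof.* (a) Apply Lemma 6 to the first unfortunate arrival in $[t,t+1]$. If its first alternative fails, then either $\lambda^{1-2\eta}$ servers are started, or at some moment no server is cold and $S=N-W\ge\lambda^{1-2\eta}$. In every case at least $m$ initializations complete by time $t+D+2$. The first $m$ of them leave $V\le z_1+m\le2z_1$. Level crossing and Lemma 5 give $qm\le Cg(Cz_1)+\mathrm{negl}$. Now use (7) and let $\eta\downarrow0$.

(b) Let $\sigma$ be the start of a burst. No initialization is pending before $\sigma$, so none completes in $(\sigma,\sigma+u]$. Call the burst *large* if $|V(\sigma)|\le z_1$ and this interval contains at least $\lambda^{1-2\eta}$ unfortunate arrivals. By Lemmas 2 and 6, large bursts have rate at least $(1-o(1))r-\mathrm{negl}$. As in (a), each starts at least $\lambda^{1-2\eta}$ servers in $[\sigma,\sigma+u]$. Each of these servers initializes for a time at least $d$. Let $\eta\downarrow0$.

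(c) Put $z=\lambda^{1-3\eta}$. By Lemma 5 and (7), typically a window of length $C\ell$ contains $o(z)$ expirations at level at most $z$. We discard the atypical bursts.

In a large burst, $\lambda^{1-2\eta}\gg z$ servers become warm during the burst and by time $\sigma+u+D$. So $V(s)\ge z$ at some time $s\le\sigma+u+D$ of the burst. It follows that $V\ge z/2>z_1$ on $[s,s+D+2\ell]$. By Lemma 2, no unfortunate job arrives in this interval. The next quiet phase therefore starts above $z_1$ and lasts at least $2\ell$.

By Lemma 1(a), typically $\xi=X=W$ just before the arrival that ends this phase. If the phase has not reached $xy$, then $\xi>\lambda+xy$ at that moment. At most $1+1/D$ phases end in a unit interval, so (2) bounds the rate of these exceptions as claimed. ∎

### D. The Time Spent at Each Level

Let $\pi(z,z')=\bar{\mathbb P}(\text{quiet phase and }z<V\le z')$. Each quiet phase has at most one sojourn in the band $(z,z']$.

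**Lemma 8.** *Fix $\varepsilon\in(0,1/4]$. Let $\sqrt\lambda\le z\le N$ and $(1+\varepsilon)z\le z'\le2z$, and put $\Delta=\bar{\mathbb P}(|X-\lambda|>\varepsilon z)$.*

(a) *If $g_-:=g((1-2\varepsilon)z)\ge\lambda^{-C}$, then*
$$\pi(z,z')\le(1+o(1))\frac{r(z'-z)}{g_-}+C\ell r+\Delta+\mathrm{negl}.$$

(b) *Let $b>1$ and $z'\le z_1$, and let $r'$ be the rate of quiet phases that cross the whole band. Then*
$$(1-o(1))\,r'(z'-z)\le g(z'+2\varepsilon z)\,\pi(z,z')+g(3z_1)\,\Delta+\mathrm{negl}.$$

*Proof.* In a quiet phase, periods are born with intensity $X$, which is typically $(1+o(1))\lambda$.

(a) Consider the periods born during a sojourn in the band, at a time when $|X-\lambda|\le\varepsilon z$, and with $R_j<(1-2\varepsilon)z$. By independence of the marks, their rate is at least
$$(1-o(1))\,g_-\,\big[\pi(z,z')-\Delta-\mathrm{negl}\big].$$

Typically such a period has $T_j=R_jE_j/\lambda\le z\ell/\lambda$, and $X\le\lambda+2\varepsilon z$ during this time. The latter bound follows from Lemma 2: use $X\le\lambda+z_1$ if $z\ge z_1/\varepsilon$, and the oscillation bound otherwise. By (M2), the period expires during the sojourn, unless it was born within $C\ell$ of the end of the sojourn.

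A sojourn contains at most $z'-z+1$ expirations. By a Poisson tail bound, typically at most $C\ell g_-+\ell$ of our periods are born within $C\ell$ of its end. Their rate is thus at most $r(z'-z+1+\ell+C\ell g_-)+\mathrm{negl}$. Comparing the two bounds gives (a).

(b) A complete crossing contains at least $z'-z-1$ expirations. Apply Lemma 5 at level $z_1$. Typically each of the expiring periods lasts at most $\lambda^{-0.4}$, and by (7) only $o(\sqrt\lambda)$ of them expire in the first unit of time of the sojourn. All the others are born during the sojourn. By Lemma 2 and (M1), they satisfy
$$R_j\le z'+|X-\lambda|+2\lambda^{1/3},$$
where $X$ is evaluated just before the birth. The right side is at most $z'+2\varepsilon z$ if $|X-\lambda|\le\varepsilon z$, and typically at most $3z_1$ otherwise. Computing the rate of such births gives (b). ∎

For $1<b<\infty$, define a measure on $(0,\infty)$ by
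$$\nu_N(dx)=\frac{r\,y}{g(xy)}\,dx .$$

**Lemma 9.** *Let $1<b<\infty$ and fix $x_0\in(0,1)$. Consider a sequence of values of $N$ along which $g(x_0y)\ge\lambda^{1-b/2-o(1)}$. For fixed $x_0<x<x'$ and small fixed $\varepsilon>0$,*
$$\bar{\mathbb P}(x<V/y\le x')\le(1+\varepsilon)\,\nu_N((x-\varepsilon,x'])+o(1).\tag{8}$$
*If $x>1$, then also*
$$\bar{\mathbb P}(x<V/y\le x')\ge(1-\varepsilon)\,\nu_N((x+\varepsilon,x'])-o(1).\tag{9}$$
*If $x<1$, then $\{V\le xy\}$ is unlikely.*

*Proof.* Lemmas 3 and 7(a) give the last claim. They also give $\Delta\le\lambda^{-c}$ for levels of order $y$.

Split $(xy,x'y]$ into finitely many bands of a common small ratio $1+\varepsilon'$, and apply Lemma 8 with $\varepsilon'$. Since $g$ is increasing, each band satisfies
$$\frac{z'-z}{g((1-2\varepsilon')z)}\le\int_z^{z'}\frac{dv}{g((1-3\varepsilon')v)},\qquad\frac{z'-z}{g((1+3\varepsilon')z)}\ge\int_z^{z'}\frac{dv}{g((1+3\varepsilon')v)}.$$
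Summing Lemma 8(a) and using (6) gives (8). Summing Lemma 8(b) and using Lemma 7(c) gives (9), because the two error terms are
$$\frac{g(3z_1)\Delta}{g(x_0y)}\le\lambda^{-c+o(1)},\qquad\frac{y\,\lambda^{-x^2(b-1)/2+o(1)}}{g(x_0y)}\le\lambda^{-(x^2-1)(b-1)/2+o(1)}.\qquad∎$$

### E. The Cost of a Small Pool

**Lemma 10.** *There is $C_0$ such that, for every controller and $\sqrt\lambda\ll z\ll\lambda$,*
$$\langle S\rangle\ge c\lambda e^{-C_0z^2/\lambda}\Big[\bar{\mathbb P}(W+S\le\lambda+z)-e^{-z^2/(3\lambda)}\Big].$$

*Proof.* The inequalities $W+S\ge X\ge\xi$ hold for every controller. Suppose that $W+S\le\lambda+z$ and $\xi\ge\lambda-z$ at time $t$. Then $W\le\lambda+z$ on $[t,t+d)$.

Consider the event that $\xi>\lambda+z$ throughout $[t+d/3,t+2d/3]$ and that at least $\lambda d/4$ jobs arrive in this interval. By Lemma 1(c) and monotonicity in the initial state, its conditional probability is at least $e^{-C_0z^2/\lambda}$. On this event all these jobs are unfortunate. Hence at least $\min(\lambda d/4,\,N-\lambda-z)\ge c\lambda$ servers are started in $(t,t+2d/3]$, and they are still initializing at time $t+2d/3$. Average over $t$, and use (2) for the condition on $\xi(t)$. ∎

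**Lemma 11.** *Fix $\delta>0$. If scale-up rules achieve $\mathcal C\le\lambda^{1-\delta}$ along a sequence of values of $N$, then $q\le\lambda^{-c}$ along it.*

*Proof.* Let $z=\sqrt{\varepsilon\lambda\log\lambda}$ with $C_0\varepsilon<\delta$. By Lemma 10, the event $\{W+S\le\lambda+z\}$ is unlikely.

Suppose that $W+S>\lambda+z$ at time $t$ and that $V\le\delta'z$ on $[t,t+D]$. Then this interval contains at least $(1-\delta')z$ expirations at level at most $\delta'z$. By Lemma 5 and $g(v)\le Cv$, this is unlikely for a small fixed $\delta'$. Lemma 4 then gives $z'=cz$ such that $V>z'$ on $[t+D,t+D+1]$, outside an unlikely event.

By a union bound, outside an unlikely event, the whole window $[t-\ell^2,t+1]$ has $V>z'$, $\xi\le\lambda+z'/2$ and $X-\xi\le2z_1$. On this window,
$$B-\xi\ge\min(X-\xi,z'/2)\ge(X-\xi)/\ell .$$
By Lemma 1(a), apart from a further event of probability $Ne^{-\ell}$, we have $X=\xi<W$ on $[t,t+1]$. No job is then unfortunate in that interval. ∎

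### F. Proof of Theorem 1

Here $g(z)$ is of order $\lambda(z/\lambda)^b$ for $z\le N$, and $g(xy)/g(y)\to x^b$ locally uniformly.

*The case $b>1$.* Lemma 9 applies for every $x_0$, with $\nu_N(dx)=(1+o(1))\varrho_Nx^{-b}dx$ and $\varrho_N=ry/g(y)$. By (9), the sequence $\varrho_N$ is bounded. For $y\le z\le N$, Lemma 8(a) with $\varepsilon=1/4$ now gives
$$\pi(z,2z)\le C(z/y)^{1-b}+C\ell q+\Delta+\mathrm{negl}.\tag{10}$$
Here $\Delta\le\lambda^{-c}$, and $\Delta=\mathrm{negl}$ when $z\ge4z_1$.

Sum (10) over the $O(\log\lambda)$ levels $z=2^jKy\le N$, where $K\ge1$ is fixed. Together with (6) and the last claim of Lemma 9, this shows that $V/y$ is tight.

Take a subsequence along which $\varrho_N\to\varrho$ and $V/y$ converges in law. By Lemma 9, the limit law has density $\varrho x^{-b}$ on $[1,\infty)$ and no other mass. Hence $\varrho=b-1$, and the whole sequence converges.

By Lemma 3, $(I-V)/y\to0$ in probability. This gives the limit law in part 3. Also $r\sim(b-1)g(y)/y=\lambda^{-(b-1)/2+o(1)}$. Lemma 7, (1) and (6) now give
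$$p=\lambda^{-(b-1)/2+o(1)},\qquad\langle Q\rangle\le\langle S\rangle=\lambda^{(3-b)/2+o(1)}.$$

Multiplying (10) by $2z$ and summing over the same levels gives
$$\langle V\mathbf 1_{\{V>Ky\}}\rangle\le Cy\sum_{j\ge0:\,2^jKy\le N}(2^jK)^{2-b}+CN\ell q+o(\sqrt\lambda).$$
If $b\le2$, the right side is at most $\lambda^{(3-b)/2+o(1)}$, and part 1 follows from (4). If $b>2$, it is at most $CK^{2-b}y+o(y)$. Since $\langle V^-\rangle=o(y)$, the variables $V/y$ are then uniformly integrable. So $\langle I\rangle\sim\frac{b-1}{b-2}\,y$, while the other terms of $\mathcal C$ are $o(y)$. This proves part 2.

*The case $b=1$.* Trivially $\mathcal C\le C\lambda$. Suppose that $\mathcal C\le\lambda^{1-\delta}$ along a sequence. Then $q\le\lambda^{-c}$ by Lemma 11. By Lemma 3, the event $\{V\le z_0\}$ is unlikely for $z_0=\sqrt{c\lambda\log\lambda}$. By Lemma 8(a), each of the $O(\log\lambda)$ dyadic bands above $z_0$ has $\pi(z,2z)\le\lambda^{-c'}$. Bursts are unlikely by (6). These events cover all times, which is a contradiction. ∎

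### G. Proof of Theorem 2

Put $n=\lambda^{1/3}$. Fix $x>0$, and take integers $w=\lambda+(x+o(1))n^2$ and times $T_N\to T$. For the stationary process $\xi$, define
$$\Pi=\mathbf 1_{\{\xi(0)<w\}}\prod_{\sigma}\Big(1-\frac1{\max(w-\xi(\sigma-),1)}\Big),$$
where $\sigma$ ranges over the arrival times in $(0,T_N]$.

**Lemma 12.** *$\mathbb E\,\Pi=e^{-(\Lambda(x)+o(1))n}$.*

*Proof.* Let $f=(\xi-\lambda)/n^2$, which satisfies Lemma 1(c) with speed $n$. The arrival counting process divided by $\lambda$ converges to the identity superexponentially at this speed. Since
$$\Pi\le\exp\Big(-\frac n\lambda\sum_\sigma\frac1{x+o(1)+|f(\sigma-)|}\Big),$$
Varadhan's lemma [15] gives the upper bound.

For the lower bound, take $f_0$ with $J_T(f_0)<\infty$. Since $J_T(-|f_0|)=J_T(f_0)$, we may assume that $f_0\le0$. Let $\varepsilon<x$. The event $\sup|f-f_0|<\varepsilon$ has probability at least $e^{-(J_T(f_0)+o(1))n}$. On it, apart from a superexponentially small event,
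$$-\frac1n\log\Pi\le\int_0^T\frac{dt}{x-\varepsilon+|f_0|}+\varepsilon.$$
Let $\varepsilon\downarrow0$ and optimize over $f_0$. ∎

*Step 1: expirations at level at most $xn^2+2$ have rate at most $e^{-(\Lambda(x)-o(1))n}$.*

We discard events of probability $e^{-c\lambda^{0.4}}$. Suppose that such an expiration occurs at $s\in[t,t+1]$. Lemma 4 and (2), with $z=\lambda^{0.7}$, give $I\le2\lambda^{0.7}$ on $[s-2T,s]$. By (M1), every period expiring in $[s-T,s]$ has $E_j\ge T\lambda^{0.3}/2$.

The probability that more than $\lambda^{0.1}$ periods born in $[t-2T,t+1]$ have such a mark is at most
$$e^{-c\lambda}+\big(C\lambda e^{-T\lambda^{0.3}/2}\big)^{\lambda^{0.1}}\le e^{-c\lambda^{0.4}}.$$
Hence $W\le w:=\lceil\lambda+xn^2+\lambda^{0.1}+2\rceil$ on $[s-T,s]$.

Now return to the construction in which arrivals are exogenous and each makes an independent uniform choice. A period expiring in $(t,t+1/\lambda]$ is one of at most $N$ periods alive at time $t-T+1/\lambda$, and it survives every arrival until $t$. Condition on the arrivals and the service clocks. While $W\le w$, it survives an arrival with probability $1-1/I\le1-1/(w-\xi)$.

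The rate in question is therefore at most $\lambda N\,\mathbb E\,\Pi+e^{-c\lambda^{0.4}}$, with $T_N=T-1/\lambda$. Lemma 12 concludes this step.

*Step 2: $q\le e^{-(\kappa^2/2-o(1))n}$.*

Let $k=\lceil\lambda+\kappa n^2\rceil$. If $Q>0$ and $W\le k$ at some time, then an initialization completes within $D$ time units, from a state with $W\le k$. By level crossing and Step 1, this happens somewhere in $[t-4N,t+1]$ with probability at most $e^{-(\kappa^2/2-o(1))n}$. By (2), the same bound holds for the event that $\xi$ reaches $k$ in this window.

Outside these two events, $B\ge\min(X,k)\ge\xi+\mathbf 1_{\{X>\xi\}}$ on the window. So $X-\xi$ decreases at rate at least one until it vanishes. Apart from an event of probability $e^{-cN}$, we get $X=\xi<k$ on $[t,t+1]$. An unfortunate arrival there would produce $Q>0$ with $W\le k$, which has been excluded.

*Step 3: the two tails of $V$.*

Put $s=\lambda^{0.4}$. By (2) and (5),
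$$\bar{\mathbb P}(V\le xn^2)\le q\,e^{(x^2/2+o(1))n}.\tag{11}$$

Now suppose that $W(t)\ge w:=\lceil\lambda+xn^2\rceil$. Let $H$ be the event that $[t-D,t+s+T]$ contains an unfortunate arrival or an expiration. If neither has occurred by time $t+s$, then at that time $S=0$ and $W\ge w$. Also $X=\xi$, apart from an event of conditional probability $Ne^{-s}$.

Condition also on the later arrivals and service clocks, and let $\Pi$ refer to $[t+s,t+s+T]$. If $\Pi>0$, tag a server that is idle at time $t+s$. Until the first expiration, $I\ge w-\xi$. So the probability that the tagged server is picked in this interval, before any expiration, is at most $1-\Pi$. Otherwise an expiration occurs, because the tagged timer rings by time $t+s+T$.

By Lemma 1(b), the conditional probability of $H$ is therefore at least $\mathbb E\,\Pi-2Ne^{-s}$. On the other hand, expirations have the same rate as server starts, which is at most $CNq$. So $\bar{\mathbb P}(H)\le CsNq$, and Lemma 12 gives
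$$\bar{\mathbb P}(V\ge xn^2)\le q\,e^{(\Lambda(x)+o(1))n}.\tag{12}$$

*Step 4: conclusion.*

Adding (11) and (12) at $x=\kappa$ gives $q\ge e^{-(\kappa^2/2+o(1))n}$. With Step 2 and (1), this proves the formula for $p$.

The infimum defining $\Lambda$ is attained, since $J_T$ is a good rate function. Hence $\Lambda$ is strictly decreasing. By Step 2, (11) and (12), for each fixed $\varepsilon>0$,
$$\bar{\mathbb P}(|V/n^2-\kappa|>\varepsilon)\le e^{-cn}.$$
Lemma 2, (4) and (6) now give the claims on $I$ and $\mathcal C$.

Finally, the choice $f=0$ gives $\Lambda(x)\le T/x$, so $\kappa\le(2T)^{1/3}$. Write $T=16m^3$. Since $J_T(f)\ge\frac12\sup f^2$,
$$\Lambda(3m)\ge\min_{v\ge0}\Big\{\frac{v^2}2+\frac{T}{3m+v}\Big\}=\frac{(3m)^2}2,$$
the minimum being attained at $v=m$. So $\kappa\ge3(T/16)^{1/3}$. ∎

### H. Proof of Theorem 3

*Part 2.* Every controller has $\langle B\rangle\le\lambda$ and $W+S\ge\xi$. Hence
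$$\langle(W+S-\lambda)^+\rangle\le\langle I+S\rangle+\langle(\lambda-\xi)^+\rangle\le\langle I+S\rangle+2\sqrt\lambda .$$
Let $z=\sqrt{\lambda\log\lambda/(4C_0)}$. If $\langle I+S\rangle\ge z/4$, we are done. Otherwise Markov's inequality gives $\bar{\mathbb P}(W+S\le\lambda+z)\ge1/2$, and Lemma 10 gives $\langle S\rangle\ge c\lambda^{3/4}$.

*Part 1.* We may assume that $\mathcal C=O(\sqrt{\lambda\log\lambda})$. By Lemma 11, $q\le\lambda^{-c}$. By Lemma 3 and (4),
$$\mathcal C\ge w_1\langle V^+\rangle-o(\sqrt\lambda).\tag{13}$$

If $b=\infty$, Lemmas 3 and 7(a) show that $V/\sqrt{\lambda\log\lambda}\to\infty$ in probability. This contradicts (13).

If $b=1$, let $z_0=\sqrt{c\lambda\log\lambda}$, so that $\{V\le z_0\}$ is unlikely. By the definition of $b$ and the monotonicity of $g$, we have $g(z_0/2)\ge\lambda^{1/2-o(1)}$ along a sequence of values of $N$. Along it, Lemma 8(a) and (6) give $\bar{\mathbb P}(z_0<V\le Kz_0)\to0$ for each fixed $K$. This again contradicts (13).

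Now let $1<b<\infty$. Since $\phi$ may be irregular, we select scales at which it behaves no better than a power. The selection is in the spirit of Pólya peaks [16].

Fix $\alpha>1$, with $\alpha<\frac{b-1}{b-2}$ if $b>2$. Choose $\beta>\max(b,2)$ with $\alpha<\frac{\beta-1}{\beta-2}$. Then choose $K>\alpha$ so large that
$$\gamma_0:=\int_{1/K}^1t^{\beta-3}(1-\alpha t)\,dt>0 .$$
Put
$$G(u)=\int_u^{Ku}\frac{v-\alpha u}{\phi(v)}\,dv .$$

**Claim.** *There is a sequence $u\downarrow0$ along which $G(u)>0$ and $\phi(u)=u^{b+o(1)}$.*

Take $u_0\downarrow0$ with $\phi(u_0)=u_0^{b+o(1)}$. Fix $\delta\in(0,1)$ and put $u_1=u_0^{1-\delta}$. By Fubini's theorem,
$$\int_{u_0}^{u_1}u^{\beta-3}G(u)\,du=\int_{u_0}^{Ku_1}\frac{v^{\beta-1}}{\phi(v)}\int_{\max(1/K,\,u_0/v)}^{\min(1,\,u_1/v)}t^{\beta-3}(1-\alpha t)\,dt\,dv .$$
The inner integral equals $\gamma_0$ for $Ku_0\le v\le u_1$. It is nonnegative for $v>u_1$, because its integrand changes sign once, from positive to negative.

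The range $v<Ku_0$ contributes at least $-u_0^{\beta-b-o(1)}$. The range $[u_1/2,u_1]$ contributes at least $u_1^{\beta-b+o(1)}$, which dominates. So $G(u)>0$ for some $u\in[u_0,u_1]$. This $u$ has $\phi(u)\ge\phi(u_0)\ge u^{b/(1-\delta)+o(1)}$. A diagonal choice with $\delta\downarrow0$ proves the claim.

Fix $x_0\in(1/\alpha,1)$. For each $u$ in the claim, take the largest $N$ with $x_N:=\lambda u/y\le x_0$. Then $x_N\to x_0$, and Lemma 9 applies along this sequence. The inequality $G(u)>0$ gives
$$\int_{x_N}^{Kx_N}(x-\alpha x_N)\,\nu_N(dx)\ge0.\tag{14}$$

Fix $x'\in(1,\alpha x_0)$. By (9), the mass $\nu_N([x',Kx_0])$ is bounded. By (14), so is $\nu_N([x_N,x'])$. We can thus pass to a subsequence along which the restriction of $\nu_N$ to $[x_N,Kx_N]$ converges weakly to a finite measure $\nu$, and the law of $V/y$ converges to a law $\mu$ on $[1,\infty]$.

By (8), $\mu\le\nu$ on $[1,\alpha x_0]$. By (9), $\mu\ge\nu$ on $(\alpha x_0,\infty)$. Together with (14), this yields
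$$\int(x-\alpha x_0)\,d\mu\ge\int(x-\alpha x_0)\,d\nu\ge0 .$$
By Fatou's lemma and (13),
$$\limsup_{N\to\infty}\frac{\mathcal C}{\sqrt{\lambda\log\lambda}}\ge w_1\,\alpha x_0\sqrt{b-1}.$$

Let $x_0\uparrow1$, and let $\alpha$ increase to its upper limit. The bound becomes infinite if $b\le2$. If $b>2$, it becomes $w_1(b-1)^{3/2}/(b-2)$. This is smallest at $b=4$, where it equals $\frac{3\sqrt3}2w_1$. ∎

## References

[1] J. Anselmi, B. Gaujal and L.-S. Rebuffi. Non-stationary gradient descent for optimal auto-scaling in serverless platforms. arXiv:2502.01284, 2025.

[2] N. Mahmoudi and H. Khazaei. Performance modeling of serverless computing platforms. *IEEE Trans. Cloud Computing*, 10(4), 2022.

[3] A. Gandhi, S. Doroudi, M. Harchol-Balter and A. Scheller-Wolf. Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward. *ACM SIGMETRICS*, 2013.

[4] D. Mukherjee, S. Dhara, S. Borst and J. S. H. van Leeuwaarden. Optimal service elasticity in large-scale distributed systems. arXiv:1703.08373, 2017.

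[5] J. Anselmi. Asynchronous load balancing and auto-scaling: mean-field limit and optimal design. arXiv:2204.02352, 2022.

[6] J. Williams, W. Wang and M. Harchol-Balter. An upper bound on the M/M/k queue with deterministic setup times. arXiv:2512.16854, 2025.

[7] A. Gandhi, V. Gupta, M. Harchol-Balter and M. Kozuch. Optimality analysis of energy-performance trade-off for server farm management. *Performance Evaluation*, 67(11), 2010.

[8] A. Gandhi, M. Harchol-Balter, R. Raghunathan and M. Kozuch. AutoScale: dynamic, robust capacity management for multi-tier data centers. *ACM Trans. Computer Systems*, 30(4), 2012.

[9] M. Shahrad et al. Serverless in the wild: characterizing and optimizing the serverless workload at a large cloud provider. *USENIX ATC*, 2020.

[10] S. Narayana and I. A. Kash. Custom keep-alive cache policies. arXiv:2603.03091, 2026.

[11] N. Carlsson and D. Eager. Quantifying the performance gap for simple versus optimal dynamic server allocation policies. arXiv:2507.19667, 2025.

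[12] A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6), 1994.

[13] A. A. Mogul'skii. Large deviations for trajectories of multi-dimensional random walks. *Theory Probab. Appl.*, 21(2), 1976.

[14] A. A. Puhalskii and W. Whitt. Functional large deviation principles for first-passage-time processes. *Ann. Appl. Probab.*, 7(2), 1997.

[15] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[16] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
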